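# Distrust Is Nearly Free: Optimal Model-Free Evaluation with Repeated Silver Labels and Gold Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluator with cheap *silver* labels and costly *gold* labels can estimate the mean gold score in two ways. Trusting a noise model saves expert effort, but gives wrong answers when the model fails. Correcting silver labels against gold is always valid, but with a fixed number of silver labels per instance it typically needs on the order of $\varepsilon^{-2}$ gold labels for accuracy $\varepsilon$.

We determine the price of distrust when silver labels can be repeated. For every closed convex model, we find, up to universal constants, the shortest confidence interval that remains valid when the model is false. It matches the error of the best fully adaptive estimator that trusts the model up to a doubling of instance frequencies, plus a term that $O(1/\varepsilon)$ gold labels reduce to $\varepsilon$. For latent class models we obtain exact constants. The Dawid–Skene assumption gives no efficiency gain over assuming nothing, and knowing its confusion matrices gains at most a factor of four, which is sharp. Inverse propensity estimators can miss this optimum by an unbounded factor under every sampling design.

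## 1. Introduction

### 1.1. Motivation and Our Contributions

Collaborative adaptive labeling (CAL; Anonymous, n.d.) lets an instance collect several interchangeable silver labels before it is escalated to an expert. A noise model guides the labeling, and inverse propensity weighting (IPW) or its augmented form (AIPW) protects the estimate if that model is wrong. This leaves two questions open. How much must such protection cost? And do propensity weights provide it at the lowest cost? We answer both.

First, we characterize the optimal interval at finite budgets (Theorem 5.4). Suppose the model restricts only which kinds of instances can occur, as bounded error rates and known confusion matrices do. Then

$$\text{best always-valid half-length}\ \asymp\ \text{best error under trust}\ +\ \frac{c_g\log(1/\delta)}{B},$$

where $B$ is the budget, $c_g$ is the gold cost and $1-\delta$ is the confidence level. The constants do not depend on the model, the costs or the number of channels. The theorem also covers all other closed convex models. Its main algorithmic ingredient is a silver-only escalation rule that detects rare harmful instances using at most two ratings per instance on average.

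Second, we show that the value of such a model is captured by one number: the accuracy it delivers for the price of a single gold label (Theorem 5.5). The resulting formula allows any given fraction of instances to violate the model arbitrarily.

Third, we obtain exact constants for latent class models (Theorem 5.6). We also show that IPW and AIPW can lose a factor of order $\log^2(c_g/c_s)$, where $c_s$ is the silver cost (Theorem 5.7).

### 1.2. Related Literature

**Correcting cheap labels with expert labels.** This idea runs from double sampling (Tenenbein, 1970) to prediction-powered and active inference (Angelopoulos et al., 2023; Zrnic & Candès, 2024). Cost-optimal designs have been derived for one weak rater (Angelopoulos et al., 2025) and for a fixed list of predictors (Cowen-Breen et al., 2026; Brawand et al., 2026). There, the gold cost multiplies the residual variance of the predictors. We allow unlimited repetition and compare against procedures that may trust the noise model.

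**Estimation under a trusted noise model.** Dawid & Skene (1979) introduced the standard latent class model, and Lee et al. (2026) allocate a budget among judges assumed to be unbiased. Closest to our work, Lee & Valiant (2021) find the optimal adaptive cost of estimating a prevalence when error rates are bounded below one half. They also reduce fully adaptive algorithms to single-instance ones, an idea we use in Lemma A.1. Their guarantee requires the error bound to be true.

**Intervals valid beyond a model.** Cai & Low (2004) study intervals that cover on a large class and are short on a small one. Testable learning has a similar aim (Rubinfeld & Vasilyan, 2023). The preprint arXiv:2612.48663 removes a margin condition at constant cost, for a target determined by the vote probabilities. Our gold label may be unrelated to the votes.

**Borrowed techniques.** Lemma 5.1 adapts the duality between two-point bounds and affine estimators (Donoho & Liu, 1991; Juditsky & Nemirovski, 2009; Polyanskiy & Wu, 2019). Lemma 5.2 rests on classical overflow identities for a finite buffer (Siegmund, 1976; Asmussen & Pihlsgård, 2007). We also use two-level Monte Carlo (Giles, 2008) and Neyman orthogonality (Chernozhukov et al., 2018).

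## 2. Problem Setup

Gold scores lie in a finite set $\mathcal Y$ with $\{0,1\}\subseteq\mathcal Y\subset[0,1]$ and cost $c_g>0$. There are finitely many silver channels $a$, each with a finite alphabet and a cost $c_a>0$. The *type* of an instance is $s=(y,\vartheta)$, where $y$ is its gold score and $\vartheta_a$ is the law of a label from channel $a$. Given the type, silver labels are independent.

This independence describes how labels are collected, for example from freshly drawn workers. It says nothing about their quality. The law $\vartheta$ may vary arbitrarily across instances, which allows shared biases and correlated errors. A discrete feature or a deterministic judge is a channel whose law is a point mass.

A *population* $P$ is any distribution on the compact space of types. An unlimited supply of instances is drawn independently from $P$, and the target is

$$\mu(P)=\mathbb E_P[y].$$

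A *procedure with budget $B$* may query any instance at any time, adaptively and with randomization. It never spends more than $B$. Fix $\delta\le1/4$ and write

$$L=\log(1/\delta),\qquad \gamma=c_gL/B.$$

For a set $\mathcal P$ of populations, we compare two objectives.

- The *trusting radius* $R(\mathcal P)$ is the infimum of $r$ such that some procedure estimates $\mu(P)$ within $r$, with probability at least $1-\delta$, for every $P\in\mathcal P$.
- The *model-free radius* $W(\mathcal P)$ is the infimum of $w$ such that some procedure returns an interval with two properties. For **every** population, it contains $\mu$ with probability at least $1-\delta$. For every $P\in\mathcal P$, with probability at least $1-\delta$ it both contains $\mu$ and has half-length at most $w$.

A *model* is a nonempty, weakly closed, convex set of populations. Its *envelope* is

$$\mathcal P^+=\{\text{populations }Q:\ Q\le 2P\text{ for some }P\in\mathcal P\}.$$

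The envelope reweights the types that the model allows and introduces no new ones.

Throughout, $C$ and the constants hidden in $\asymp$ are universal. We write $\mathbb E_s$ for expectation given the type.

## 3. Guarded Audit Labeling

A *rater* is a randomized protocol that queries one instance, stops almost surely, and returns a real number $T$. Repeated runs on the same instance are i.i.d. given its type.

### 3.1. Warm-up: Wide and Deep Labeling

Suppose the model implies $\mathbb E_sT=y$, and that $T$ has variance $v$ and mean cost $\kappa$. Rate $k$ instances once each. Rate one further instance $k$ times and buy its gold score $Y$. The statistic

$$X=\frac1k\sum_{i=1}^kT_i^{\rm wide}+Y-\frac1k\sum_{j=1}^kT_j^{\rm deep}\tag{1}$$

is unbiased for every population, because the two averages have the same mean. Under the model, its cost times its variance is at most $(2k\kappa+c_g)(2v/k)$. This tends to $4\kappa v$, whatever the gold cost.

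### 3.2. Motivation: Two Obstacles

A general model need not admit an unbiased rater. Lemma 5.1 extracts an adequate substitute from any accurate procedure.

Unbiasedness also does not give a valid interval at a finite budget. If the model fails, a few instances may have $\mathbb E_sT$ far outside $[0,1]$. They can shift the wide average while being too rare to appear among the deep audits. They must be detected without gold, and without raising many alarms on instances that are merely noisy.

### 3.3. The Guarded Audit Framework

**The guard.** Let $\xi_1,\xi_2,\ldots\le1$ be increments computed from repeated ratings of one instance. Draw $H_0$ uniformly from $(-1,0]$ and set $H_n=H_{n-1}+\xi_n$. Stop at

$$N=\min\{n\ge1:H_n\notin(0,1]\},$$

and raise an *alarm* if $H_N>1$.

**One block.** Fix an integer $k\ge2$, and let $U$ be $T$ clipped to $[-k,k]$. Each step uses fresh instances.

1. *Wide labeling.* Rate $k^2$ instances once each, obtaining $U_1,\ldots,U_{k^2}$.
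2. *Selective repetition.* Run the guard on $k^2$ instances with increments $(U-1)/k$, and on another $k^2$ with increments $-U/k$.
3. *Gold audit.* For each of $k$ instances, buy the gold score and average $k$ copies of $U$. Let $D_j$ be the gold score minus this average, after the average is clipped to $[-1,2]$.

## 4. Statistical Post-Hoc Evaluation

Each block gives an estimate and a diagnostic,

$$\hat\mu=\frac1{k^2}\sum_iU_i+\frac1k\sum_jD_j,\qquad A=\sum_i\frac{U_i^2}{k^2}+\#\{\text{alarms}\}+\sum_j\frac{D_j^2}4.$$

Its interval is $\hat\mu\pm(12A+40)/k$.

Let $J$ be the smallest odd integer that is at least $8L$, so that $J\le10L$. Run $J$ independent blocks with budget $B/J$ each. A block about to exceed its budget stops and returns $[0,1]$. The final interval runs from the median lower endpoint to the median upper endpoint.

## 5. Theoretical Investigation

All proofs are in Appendix A.

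### 5.1. The Price of Distrust

We first convert an arbitrary adaptive procedure into a rater.

**Lemma 5.1 (Rater extraction).** *Let $\mathcal P$ be a model, let $r>\min\{R(\mathcal P^+),W(\mathcal P)\}$, and put $\varepsilon=7r$. There is a rater such that, for every $P\in\mathcal P$,*

$$\mathbb E_P|\mathbb E_sT-y|\le\varepsilon,\qquad \mathbb E_P\operatorname{Var}_s(T)\le1,\qquad \mathbb E_P[\mathrm{cost}]\le3\varepsilon^2B/L.\tag{2}$$

The guard measures positive drift cheaply, whatever the law of its increments.

**Lemma 5.2 (Guard).** *For bounded i.i.d. increments $\xi\le1$, we have $\mathbb EN\le2$ and*

$$(\mathbb E\xi)_+\le\mathbb P(\mathrm{alarm})\le(\mathbb E\xi)_++\tfrac12\mathbb E\xi^2.$$

**Proposition 5.3 (Guarded audit).** *The interval of Section 4 has coverage at least $1-\delta$ for every rater and every population. If a rater satisfies (2) on a set $\mathcal Q$ of populations, then $W(\mathcal Q)\le C(\varepsilon+\gamma)$.*

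Together these give the main result.

**Theorem 5.4 (Price of distrust).** *For every model $\mathcal P$ and every budget with $\gamma\le1$,*

$$W(\mathcal P)\asymp R(\mathcal P^+)+\gamma.$$

Apart from $\gamma$, guarding against every possible failure of a model is therefore no harder than guarding against a doubling of its type frequencies. Taking $\mathcal P=\{P\}$ gives the optimal interval at each individual population. For an assumption of the form "at most this fraction of instances is this hard," such as a margin condition, the envelope at most doubles the stated fractions.

### 5.2. Instance-Level Models

For a nonempty closed set $S$ of types and $\zeta\in[0,1]$, let

$$\mathcal P_{S,\zeta}=\{P:P(S)\ge1-\zeta\}.$$

The model $\mathcal P_{S,0}$ is its own envelope, which gives the formula in Section 1.1. Let $\sigma(S)$ be the value of $R(\mathcal P_{S,0})$ at budget $c_g$ and $\delta=1/4$.

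**Theorem 5.5 (One number suffices).** *For every $S$, every $\zeta$ and every budget with $\gamma\le1$,*

$$W(\mathcal P_{S,\zeta})\asymp\big(\sigma(S)+\sqrt\zeta\big)\sqrt\gamma+\gamma.$$

For comparison, gold labels alone give order $\sqrt\gamma$.

### 5.3. Exact Constants

Let $P=\sum_jw_j\delta_{s_j}$ have finitely many types $s_j=(y_j,\vartheta_j)$, with all weights and silver probabilities positive. The Dawid–Skene model has one type per class. Further types can represent latent difficulty.

We measure efficiency by expected cost times variance at $P$, and take the infimum over all procedures with any finite budget.

- $V_{\rm known}$ uses the Cramér–Rao bound for $\mu$ when only the weights are unknown.
- $V_{\rm fit}$ uses the Cramér–Rao bound when the laws $\vartheta_j$ are also unknown.
- $V_{\rm free}$ uses the variance of an estimator that is exactly unbiased for every population.

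Procedures with an infinite bound are excluded. A procedure may be tuned to $P$, as in locally optimal design.

**Theorem 5.6 (Factor four).** *For every such $P$ and all costs,*

$$V_{\rm known}\le V_{\rm fit}=V_{\rm free}\le4V_{\rm known}.$$

*The constant 4 cannot be lowered, even for Dawid–Skene populations with one binary silver channel.*

Now consider one silver channel of cost $c_s$. Call an estimator *design-unbiased* if it is unbiased whenever the sequences $(Y,Z_1,Z_2,\ldots)$ are i.i.d. across instances, with an arbitrary law. Here $Z_n$ answers the $n$th silver query to the instance. The IPW and AIPW estimators of CAL are design-unbiased, because their unbiasedness uses only the known sampling probabilities.

**Theorem 5.7 (Loss from propensity weighting).** *Let $k=\lfloor c_g/c_s\rfloor\ge2$. There is a Dawid–Skene population with $k$ classes at which $V_{\rm free}\le c_s$, while every procedure with a design-unbiased estimator satisfies*

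$$\mathbb E[\mathrm{cost}]\cdot\operatorname{Var}(\hat\mu)\ge\frac{c_s}9\log^2(1+k/2).$$

Estimator (1) avoids this loss because it uses the interchangeability of silver labels.

## 6. Examples and Scope

**Bounded error rates.** Take binary gold and silver labels. Let $S_\Delta$ consist of the types whose silver error rate is at most $1/2-\Delta$. This is the instance-wise form of the silver quality assumption in CAL.

**Corollary 6.1.** *For $\gamma\le1$,*

$$W(\mathcal P_{S_\Delta,\zeta})\asymp\sqrt{\frac{\big(\min\{c_g,c_s/\Delta^2\}+\zeta c_g\big)L}{B}}+\frac{c_gL}{B}.$$

When gold is expensive, its cost enters the leading term only through the fraction $\zeta$ of violating instances.

**An assumption that is costly to distrust.** Suppose a deterministic judge is assumed to have sensitivity and specificity $3/4$ over the population. Under trust, silver labels alone estimate $\mu$. The envelope, however, contains populations with the same silver law and different gold means. Only gold labels separate them, so $W\asymp\sqrt\gamma$ however cheap the judge is. Thus $R(\mathcal P^+)$ cannot be replaced by $R(\mathcal P)$ in Theorem 5.4.

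**Scope.** The audit is explicit, but Lemma 5.1 is an existence statement, and we claim no efficient algorithm for finding the rater in an arbitrary model. The rater may depend on the model, including $\zeta$, although coverage never does. The finite-budget constants are large and have not been optimized. The examples in Theorems 5.6 and 5.7 use many-valued gold scores.

## Impact Statement

These results may reduce the expert effort needed for reliable evaluation. They concern agreement with the gold standard and do not address biases in that standard.

## References

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I., and Zrnic, T. Prediction-powered inference. *Science*, 2023.

Angelopoulos, A. N., Eisenstein, J., Berant, J., Agarwal, A., and Fisch, A. Cost-optimal active AI model evaluation. arXiv:2506.07949, 2025.

Anonymous. Collaborative adaptive labeling with imperfect labelers and selective expert escalation. ICML submission, n.d.

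Asmussen, S. and Pihlsgård, M. Loss rates for Lévy processes with two reflecting barriers. *Math. Oper. Res.*, 2007.

Brawand, N., et al. Active multiple-prediction-powered inference. arXiv:2605.08429, 2026.

Cai, T. T. and Low, M. G. An adaptation theory for nonparametric confidence intervals. *Ann. Statist.*, 2004.

Chernozhukov, V., et al. Double/debiased machine learning for treatment and structural parameters. *Econom. J.*, 2018.

Cowen-Breen, C., et al. Multiple-prediction-powered inference. arXiv:2603.27414, 2026.

Dawid, A. P. and Skene, A. M. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.

Donoho, D. L. and Liu, R. C. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.

Estimating majority-vote accuracy and other threshold metrics from few answers: Minimax rates. Preprint, arXiv:2612.48663.

Giles, M. B. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

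Juditsky, A. and Nemirovski, A. Nonparametric estimation by convex programming. *Ann. Statist.*, 2009.

Lee, J., Kim, S., Jedra, Y., Proutière, A., and Yun, S.-Y. Instance-optimal estimation with multiple LLM judges on a budget. arXiv:2605.23362, 2026.

Lee, J. C. H. and Valiant, P. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021. arXiv:1904.09228.

Polyanskiy, Y. and Wu, Y. Dualizing Le Cam's method for functional estimation. arXiv:1902.05616, 2019.

Rubinfeld, R. and Vasilyan, A. Testing distributional assumptions of learning algorithms. *STOC*, 2023.

Siegmund, D. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. *Ann. Probab.*, 1976.

Sion, M. On general minimax theorems. *Pacific J. Math.*, 1958.

Tenenbein, A. A double sampling scheme for estimating from binomial data with misclassifications. *JASA*, 1970.

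Zrnic, T. and Candès, E. J. Active statistical inference. *ICML*, 2024.

## A. Proof

A *tree* is a finite deterministic query rule for one instance. For a single-instance history $h$, let $P(h)$ be the probability of its answers when its queries are asked. This quantity is linear in $P$. At a point mass it is continuous in the type and polynomial in $\vartheta$.

**Lemma A.1.** *Fix a procedure and a population $P$. Let $h_i$ be the final history of instance $i$.*

*(a) There are finitely many trees $\pi$ and weights $\lambda_\pi\ge0$ such that, for every $f$ vanishing on the empty history,*

$$\mathbb E_P\sum_if(h_i)=\sum_\pi\lambda_\pi\mathbb E_P^\pi f(h).$$

*(b) If an event has probability at least $1-\delta$ under $P$ and at most $\delta$ under $Q$, then*

$$\mathbb E_P\sum_i\log\frac{P(h_i)}{Q(h_i)}\ge L/3.$$

*Proof.* The budget bounds both the number of instances queried and the number of possible trees. Condition on the procedure's randomness and on all potential labels of the instances other than $i$. The queries to instance $i$ then follow a tree that is independent of its labels. Averaging and summing over $i$ gives (a).

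The likelihood ratio of the transcript is $\prod_iP(h_i)/Q(h_i)$, since the probabilities of choosing the queries cancel. By data processing, its expected logarithm is at least $(1-2\delta)\log\frac{1-\delta}\delta\ge L/3$. □

For a smooth family with fixed support, apply (a) to the cost and to $-\nabla^2\log P(h)$. Expected cost and Fisher information then decompose with the same weights:

$$\mathbb E[\mathrm{cost}]=\sum_\pi\lambda_\pi\mathbb E^\pi[\mathrm{cost}],\qquad I=\sum_\pi\lambda_\pi I_\pi.\tag{3}$$

These arguments use only that instances are i.i.d., so they also apply to the sequence laws of Theorem 5.7.

### A.1. Proof of Lemma 5.1

Put $b=3B/L$. A *scheme* consists of a constant $g_0$ and a finite list of trees $\pi$, each with a weight $\lambda_\pi\ge0$ and a function $g_\pi$ on its leaves. It defines two continuous functions of the type:

$$u(s)=g_0+\sum_\pi\lambda_\pi\mathbb E_s^\pi g_\pi,\qquad q(s)=\sum_\pi\lambda_\pi\mathbb E_s^\pi\Big[\frac{g_\pi^2}r+\frac{r\cdot\mathrm{cost}}b\Big].$$

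The pairs $(u,q)$ form a convex cone. The pairs $(M,\nu)$, with $M\in\mathcal P$ and $\nu$ a signed measure satisfying $-M\le\nu\le M$, form a weakly compact convex set. Define

$$F=\int(y-u)\,d\nu+\int q\,dM.$$

**Step 1: For each $(M,\nu)$, some scheme has $F\le6r$.** If $\nu$ has nonzero total mass, a suitable $g_0$ makes $F$ negative. If $\int y\,d\nu\le6r$, use the zero scheme.

Otherwise put $t=3r/\int y\,d\nu<1/2$. Then $M'=M+t\nu$ belongs to $\mathcal P^+$, and $\mu(M')=\mu(M)+3r$. By the choice of $r$, some procedure has an event as in Lemma A.1(b) for the pair $(M,M')$. If $r>R(\mathcal P^+)$, the event is that the estimate is within $r$ of $\mu(M)$. If $r>W(\mathcal P)$, it is that the interval contains $\mu(M)$ and has half-length at most $r$.

Take this procedure's trees and weights under $M$. Set $\rho(h)=\nu(h)/M(h)\in[-1,1]$, with $0/0=0$, and $I=\sum_\pi\lambda_\pi\mathbb E_M^\pi\rho^2$. We have $\mathbb E_M^\pi\rho=0$, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. Lemma A.1 therefore gives $L/3\le t^2I$.

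Choose $g_0=0$ and $g_\pi=r\rho/2$. The expected cost is at most $B$, so

$$\int u\,d\nu=\frac{rI}2,\qquad\int q\,dM\le\frac{rI}4+\frac{rL}3<\frac{rI}2.$$

Scaling up the weights drives $F$ to $-\infty$.

**Step 2: One scheme works for all $M$.** Sion's (1958) theorem allows infimum and supremum to be exchanged for a function that is affine and continuous in each of two arguments, when both domains are convex and one is compact. Hence one scheme has $F\le7r$ for all $(M,\nu)$. Maximizing over $\nu$ gives

$$\mathbb E_M|y-u|+\mathbb E_Mq\le7r\qquad\text{for all }M\in\mathcal P.$$

**Step 3: Construct the rater.** On one instance, run each tree an independent $\mathrm{Poisson}(7r^2\lambda_\pi)$ number of times. Return $g_0$ plus $(7r^2)^{-1}$ times the sum of the leaf values. Then

$$\mathbb E_sT=u(s),\qquad\operatorname{Var}_sT\le\frac{q(s)}{7r},\qquad\mathbb E_s[\mathrm{cost}]\le7rb\,q(s).$$

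Averaging over $s$ gives (2), since $49r^2b=3\varepsilon^2B/L$. □

### A.2. Proof of Lemma 5.2

For $n\ge1$, let $f_n$ be the subprobability density of $H_n$ on the event $\{N>n\}$. Put

$$\psi_n=\mathbf 1_{(-\infty,0]}+f_1+\cdots+f_n.$$

For $z>0$ we have $z-\xi>-1$, so $\mathbb E\psi_0(z-\xi)$ is the density of $H_1$ at $z$. It follows that $\psi_{n+1}(z)=\mathbb E\psi_n(z-\xi)$ on $(0,1]$. By induction, $0\le\psi_n\le1$. The increasing limit $\psi$ thus satisfies

$$\mathbb EN-1=\int_0^1\psi\le1.$$

Let $K(z)=\mathbb E\psi(z-\xi)-\psi(z)$. This function has compact support, is nonpositive on $(-\infty,0]$, and vanishes on $(0,1]$. On $(1,\infty)$ it is the density of $H_N$, so its integral there is the alarm probability. Splitting $\psi$ into the indicator and its part on $(0,1]$ gives

$$\int K=\mathbb E\xi,\qquad\int zK(z)\,dz=\tfrac12\mathbb E\xi^2+\mathbb E\xi\int_0^1\psi.$$

The signs of $K$ imply $\int K\le\mathbb P(\mathrm{alarm})\le\int zK(z)\,dz$, which proves both bounds. □

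### A.3. Proof of Proposition 5.3

We first analyze a block without its budget limit. Stopping a block can only help coverage, because $[0,1]$ contains $\mu$.

Write $\tau(s)=\mathbb E_sU$. Let $\bar\tau$ be the nearest point of $[0,1]$ to $\tau$, and put $d=|\tau-\bar\tau|$. Let $a_1,a_2,a_3$ be the expectations of the three parts of $A$, and let $a$ be their sum. Then $a_1=\mathbb EU^2$ and $a_3=k\mathbb ED^2/4$. Applying Lemma 5.2 at each type gives

$$k\,\mathbb Ed\le a_2\le k\,\mathbb Ed+\tfrac12\mathbb E[(U-1)^2+U^2].\tag{4}$$

**Step 1: Coverage.** Let $\bar U$ be a deep average. Replacing $\bar U$ by $\bar U-\tau+\bar\tau$ changes its clipped value by at most $d$. The new variable has conditional mean $\bar\tau$, and clipping moves it by at most $(|\bar U-\tau|-1)_+\le(\bar U-\tau)^2/4$. Hence

$$|\mathbb E_s\operatorname{clip}(\bar U)-\tau|\le2d+\frac{\mathbb E_sU^2}{4k}.$$

By (4), the bias of $\hat\mu$ is at most $2a/k$. Its variance is at most $(a_1+4a_3)/k^2\le4a/k^2$. Chebyshev's inequality gives, with probability at least $15/16$,

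$$|\hat\mu-\mu|\le(2a+8\sqrt a)/k\le(6a+4)/k.$$

The diagnostic $A$ is a sum of independent variables in $[0,1]$, so $\mathbb Ee^{-A}\le e^{-a/2}$. Thus $a\le2A+6$ except with probability $e^{-3}<1/16$. Each block therefore covers with probability at least $7/8$.

The final interval covers whenever most blocks do. By Hoeffding's inequality, this fails with probability at most $e^{-J/8}\le\delta$.

**Step 2: Length.** Assume (2), and take $k=\lfloor1/(200(\varepsilon+\gamma))\rfloor$. If $k<2$, the interval $[0,1]$ proves the claim. Otherwise write $\beta=|\mathbb E_sT-y|$ and $e=T-\mathbb E_sT$, so that $\mathbb E\beta\le1/k$ and $\mathbb Ee^2\le1$. We have

$$|U|\le1+|e|+\min(\beta,k),\qquad|T-U|\le\beta+\frac{e^2}{4(k-1)}.$$

These give $a_1\le9$ and $\mathbb Ed\le\mathbb E|\tau-y|\le3/k$. By (4), $a_2\le15.5$. Also $D^2\le4|\tau-y|+2(\bar U-\tau)^2$, so $a_3\le7.5$. Hence $a\le32$. Since $\operatorname{Var}A\le a$, we have $A\le55$ with probability at least $15/16$.

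By Wald's identity and $\mathbb EN\le2$, a guard costs at most two ratings in expectation at every type. The expected cost of a block is therefore at most

$$6k^2\cdot\frac{3\varepsilon^2B}L+kc_g=(18k^2\varepsilon^2+k\gamma)\frac BL\le\frac B{16J}.$$

So with probability at least $3/4$, a block finishes, covers, and has half-length at most $700/k$. Most blocks do so except with probability $e^{-J/8}\le\delta$. The final interval then covers, and both of its endpoints lie within $1400/k\le C(\varepsilon+\gamma)$ of $\mu$. □

### A.4. Proof of Theorem 5.4

Lemma 5.1 and Proposition 5.3 give $W(\mathcal P)\le C(R(\mathcal P^+)+\gamma)$. For the converse, fix $w>W(\mathcal P)$.

**Step 1: $w\ge\gamma/30$.** We may assume $w\le1/10$. Take $P\in\mathcal P$ and choose $y'\in\{0,1\}$ with $|y'-\mu(P)|\ge1/2$. Form $Q$ by replacing each gold score by $y'$ with probability $5w$, leaving the silver laws unchanged. The two means differ by more than $2w$, so Lemma A.1(b) applies.

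Histories without gold have $Q(h)=P(h)$. At most $B/c_g$ histories contain gold, and they have $Q(h)\ge(1-5w)P(h)$. Hence $L/3\le10wB/c_g$.

**Step 2: $R(\mathcal P^+)\le Cw$.** Lemma 5.1 gives a rater satisfying (2) on $\mathcal P$ with $\varepsilon=7w$. Each quantity in (2) is the integral of a nonnegative function of the type, so each bound at most doubles on $\mathcal P^+$. The average of two runs therefore satisfies (2) on $\mathcal P^+$ with $\varepsilon=14w$. Using the midpoint of the interval as an estimate, Proposition 5.3 and Step 1 give

$$R(\mathcal P^+)\le W(\mathcal P^+)\le C(w+\gamma)\le C'w.\qquad\square$$

### A.5. Proof of Theorem 5.5

#### A.5.1. Upper bound

Put $r=\sigma(S)+\sqrt\zeta+\sqrt\gamma$. By Theorem 5.4, it suffices to estimate $\mu$ within $Cr\sqrt\gamma$ whenever $P(S^c)\le2\zeta$. If $r>1/14$, averaging gold labels does this.

Otherwise apply Lemma 5.1 to $\mathcal P_{S,0}$ at budget $c_g$ and $\delta=1/4$. Point masses belong to this model, so every $s\in S$ has

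$$|\mathbb E_sT-y|\le7r,\qquad\mathbb E_sT^2\le4,\qquad\mathbb E_s[\mathrm{cost}]\le147r^2c_g.$$

Let $n=\lceil1/r\rceil$. Define $U$ by returning $0$ on any run about to spend more than $c_g$, and clipping the output to $[-n,n]$. On $S$, the cost cap changes the mean by at most $Cr$, by the Markov and Cauchy–Schwarz inequalities. Clipping changes it by at most $1/n$.

We next bound the conditional mean outside $S$. Draw $U$, and with probability $|U|/n$ start a check. The check draws up to $n$ further copies, and stops with an alarm once their absolute values sum to more than $3n$. Return

$$G=U-n\operatorname{sign}(U)\mathbf 1\{\text{alarm}\}.$$

Fix a type. Let $m=\mathbb E_s|U|$, let $f$ be the probability that a started check raises an alarm, and let $N'$ be the number of copies it draws. Then $\mathbb E_sG=(1-f)\mathbb E_sU$. Wald's identity gives $m\,\mathbb EN'\le4n$, and $\mathbb EN'\ge(1-f)n$. Thus every type satisfies

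$$|\mathbb E_sG|\le4,\qquad|G|\le n,$$

and $G$ uses at most $1+(m/n)\mathbb EN'\le5$ runs on average.

On $S$ we have $m\le2$, and Chebyshev's inequality gives $f\le4/n$. Hence $|\mathbb E_sG-y|\le Cr$ and $\mathbb E_sG^2\le4+n^2(m/n)f\le12$.

Since $P(S^c)\le2r^2$, averaging over all types gives

$$\mathbb E_PG^2\le C,\qquad\mathbb E_P(\mathbb E_sG-y)^2\le Cr^2,\qquad\mathbb E_P[\mathrm{cost}]\le Cr^2c_g.$$

Use $G$ in (1) with $k=n^2$. The resulting $X$ is unbiased, with variance at most $Cr^2$ and mean cost at most $Cc_g$.

In each of $J$ blocks, average $\lfloor1/(C'\gamma)\rfloor$ copies of $X$, for a large constant $C'$. If this number is zero, the claimed bound is trivial. Otherwise a block exhausts its budget with probability at most $1/8$, and errs by more than $Cr\sqrt\gamma$ with probability at most $1/8$. The median of the blocks has the required accuracy.

#### A.5.2. Lower bound

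Fix $w>W(\mathcal P_{S,\zeta})$. We already know that $w\ge\gamma/30$.

Lemma 5.1 gives a rater with bias at most $7w$, variance at most $1$ and mean cost at most $147w^2c_g/\gamma$ at every $s\in S$. Average it over $n=\lfloor\gamma/(1176w^2)\rfloor$ fresh instances. If $n\ge1$, the cost exceeds $c_g$ with probability at most $1/8$, and the error exceeds $7w+C/\sqrt n$ with probability at most $1/8$. Hence $\sigma(S)\le Cw/\sqrt\gamma$. If $n=0$, the same bound follows from $\sigma(S)\le1/2$.

For the remaining term, we may assume $\zeta\le1/2$ and $w\le1/20$. Take $s\in S$, and let $s'$ have the same silver laws and a gold score at least $1/2$ away. Compare the two mixtures that give $s'$ weight $\zeta$ and $\zeta+5w$. Only gold labels distinguish them. Lemma A.1(b) and the chi-square bound on Bernoulli divergence give

$$\frac L3\le\frac B{c_g}\cdot\frac{100w^2}{\zeta+5w}.$$

Hence $w\ge\sqrt{\zeta\gamma/300}$. □

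### A.6. Proof of Theorem 5.6

Enlarging the parameter cannot lower the Cramér–Rao bound, and that bound applies to unbiased estimators. Hence $V_{\rm known}\le V_{\rm fit}\le V_{\rm free}$.

**Step 1: A locally unbiased rater.** Fix either parametrization and a procedure with a finite bound. Choose a tree with probability proportional to $\lambda_\pi$. By (3), this single-instance design has the same product of cost and Cramér–Rao bound as the procedure.

Let $\bar I$ be its information matrix, $\bar I^\dagger$ the pseudoinverse, and $\dot\ell$ its score, set to zero on histories that are impossible under $P$. Define

$$T=\mu(P)+\nabla\mu^\top\bar I^\dagger\dot\ell.$$

Its variance $v$ equals the design's bound. Write $\kappa$ for its mean cost and $\tau(s)=\mathbb E_sT$. The bias $\sum_jw_j(\tau(s_j)-y_j)$ and its gradient both vanish at $P$. Varying the weights shows that $\tau(s_j)=y_j$ for every $j$.

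**Step 2: $V_{\rm free}\le4V_{\rm known}$.** Use the rater for known laws in (1), and let $k\to\infty$.

**Step 3: $V_{\rm free}\le V_{\rm fit}$.** When the laws are parameters, the derivative of $\tau$ in $\vartheta$ also vanishes at every $s_j$.

An audit buys the gold score and $k$ labels from each channel on a fresh instance, where $k$ exceeds the depth of the trees. Let $\tilde T$ be the average of $T$ over its randomization and over all orderings of each channel's labels. Given the type, $\tilde T$ is a multisample U-statistic with a fixed bounded kernel and mean $\tau(s)$.

Its first-order Hoeffding projection for channel $a$ at label $z$ is proportional to the derivative of $\tau$ in the direction $\delta_z-\vartheta_a$. This is zero at each $s_j$. Only terms of order two and higher remain, so $\mathbb E_P(Y-\tilde T)^2=O(k^{-2})$.

Run $T$ once. With probability $p=k^{-3/2}$, also run an audit and add $(Y-\tilde T)/p$. The result is unbiased for every population. At $P$, its mean cost is $\kappa+O(k^{-1/2})$ and its variance is $v+O(k^{-1/2})$. Let $k\to\infty$.

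**Step 4: Sharpness.** Set $c_s=1$ and fix a small $r>0$. Let $P$ be uniform on $n$ equally spaced points $\theta$ of $[\frac12-r,\frac12+r]$, with gold score $\theta$ and $\mathrm{Bernoulli}(\theta)$ silver labels. One silver label is unbiased when the laws are known, so $V_{\rm known}\le1/4$.

Choose a smooth function $\varphi$ on this interval, with values in $[0,1]$, vanishing at the endpoints and with average at least $1-r$. Put $\chi=-\varphi'+\mathbb E_P\varphi'$. Multiply each weight by $1+t\chi(\theta)$ and move each silver rate to $\theta-t\varphi(\theta)/2$, keeping the gold scores fixed. Integration by parts shows that $d\mu/dt$ tends to the average of $\varphi$ as $n\to\infty$.

The score of a history is $\mathbb E[\chi\mid h]-\frac12\mathbb E[M\mid h]$, where

$$M=\varphi(\theta)\sum_i\frac{Z_i-\theta}{\theta(1-\theta)},\qquad\mathbb EM^2\le\frac{\mathbb E[\mathrm{cost}]}{1/4-r^2}.$$

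There are finitely many histories of cost below $c_g$, and none contains gold. If $\ell_h$ is the likelihood of one, then $-\int\varphi'\ell_h=\int\varphi\,\ell_h'$. Hence $|\mathbb E[\chi-M\mid h]|\le\eta_n$ on all of them, with $\eta_n\to0$. On the other histories we use $|\chi|\le2\|\varphi'\|_\infty$. The empty history has score zero. In every case,

$$|\text{score}|\le\tfrac12|\mathbb E[M\mid h]|+\eta\sqrt{\mathrm{cost}(h)},\qquad\eta=\max\{\eta_n,\,2\|\varphi'\|_\infty/\sqrt{c_g}\}.$$

Every tree thus has information at most $((1-4r^2)^{-1/2}+\eta)^2$ per unit of expected cost. By (3), so does every procedure. Let $n\to\infty$, then $c_g\to\infty$, then $r\to0$. The resulting lower bound on $V_{\rm fit}$ tends to $1$. □

### A.7. Proof of Theorem 5.7

Let $Y$ follow the $k$-point Gauss–Legendre rule on $[0,1]$. Its nodes are interior, its weights are positive, and it matches the uniform moments through degree $2k-1\ge k+1$. Let silver labels be $\mathrm{Bernoulli}(Y)$. Then $V_{\rm known}\le c_s/4$, so $V_{\rm free}\le c_s$.

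Put $p_n=\mathbb E[Y\mid Z_1,\ldots,Z_n]$ and $M_n=\sum_{j\le n}(Z_j-p_{j-1})$. For small $|t|$, tilt the law of the whole sequence by the density $1+tM_k$. Moment matching lets us compute posterior variances under the uniform prior, so

$$\frac{d\mu}{dt}=\mathbb E[YM_k]=\sum_{n=0}^{k-1}\mathbb E(Y-p_n)^2=\sum_{n=0}^{k-1}\frac1{6(n+2)}\ge\frac16\log(1+k/2).$$

Fix a tree. Let $N=k$ if it buys gold. Otherwise let $N$ be the smaller of $k$ and its number of silver queries. Decisions up to the first gold query depend only on silver labels, so $N$ is a stopping time for the silver sequence. Also $c_sN\le\mathrm{cost}$.

The score $\mathbb E[M_k\mid h]$ equals $M_N$ on histories without gold. Applying Jensen's inequality on the other histories gives

$$I_\pi\le\mathbb EM_N^2\le\mathbb EN/4\le\mathbb E[\mathrm{cost}]/(4c_s).$$

By (3), the same bound holds for every procedure. A design-unbiased estimator is unbiased along the tilt, so the Cramér–Rao inequality gives the claim. □

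### A.8. Proof of Corollary 6.1

By Theorem 5.5, it suffices to show that $\sigma(S_\Delta)\asymp\min\{1,\sqrt{c_s/c_g}/\Delta\}$.

Lee & Valiant (2021, Theorem 2) show that if every coin has bias at least $1/2+\Delta$ or at most $1/2-\Delta$, then $O(\Delta^{-2}\varepsilon^{-2})$ flips estimate the fraction of the first kind within $\varepsilon$, at any fixed confidence. This gives the upper bound.

For the lower bound, mix the two types with error rate exactly $1/2-\Delta$, and compare prevalences $1/2$ and $1/2+t$, where $t\le1/4$. A history has likelihood ratio $1+2t(2p-1)$, where $p$ is the posterior probability of $Y=1$ at prevalence $1/2$.

A silver query gives the martingale $2p-1$ an increment of conditional variance

$$\frac{4\,(2\Delta p(1-p))^2}{\operatorname{Var}(Z\mid h)}\le4\Delta^2,$$

because $\operatorname{Var}(Z\mid h)\ge p(1-p)$. A gold query contributes at most $1$. Using $-\log(1+x)\le-x+x^2$ as before, the divergence at budget $c_g$ is at most $4t^2\max\{1,4\Delta^2c_g/c_s\}$. By Lemma A.1(b), this must be at least $(\log4)/3$ whenever $2\sigma(S_\Delta)<t\le1/4$, which gives the lower bound. □
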